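# A SHORT PROOF OF THE CONSISTENCY OF ℓ₁-REGULARIZED POISSON REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li and Cevher gave a finite-sample guarantee on the support and the $\ell_\infty$-error of the $\ell_1$-regularized maximum-likelihood estimator in Poisson regression. We prove their theorem, with the same assumptions and constants, in two short lemmas. The key observation is that projecting onto the true support, in the metric of the Hessian, lowers the regularized objective. The proof needs no oracle estimator, optimality conditions, dual certificate, or self-concordance. It also extends to a wider range of regularization coefficients.

***Index Terms*—** Poisson regression, $\ell_1$-regularization, variable selection, irrepresentability, projection

## 1. INTRODUCTION

When count data depend on a sparse parameter, one would like the $\ell_1$-regularized maximum-likelihood (ML) estimator to select no spurious variable and to be accurate in every coordinate. For Poisson regression with the canonical link, both properties are the content of [5, Theorem 4.1]. This paper shows that both follow from a direct comparison of objective values.

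Our contributions are as follows.

1. We give a *complete and self-contained* proof of that theorem. It uses only convexity, the Cauchy–Schwarz and Markov inequalities, and one bound on $e^t-1-t$.

2. We obtain the support and the error bound *together, for every minimizer*, from one deterministic lemma. The lemma applies to any twice differentiable convex loss.

3. By changing one norm in the proof, we improve the factor $s$ in the condition on the regularization coefficient to $\sqrt{s}$, where $s$ is the sparsity level (cf. Theorem 6.1).

### Notations

For an index set $\mathcal S$, the symbols $v_{\mathcal S}$, $H_{\mathcal S,\mathcal S^c}$, etc., stand for sub-vectors and sub-matrices, and $A_{\mathcal S}$ consists of the columns of $A$ indexed by $\mathcal S$. We set $\mathbb R^{\mathcal S}:=\{u\in\mathbb R^p:u_{\mathcal S^c}=0\}$. Matrix norms are induced operator norms. In particular, $\|C\|_\infty=\|C^T\|_1$ is the largest $\ell_1$-norm of a row of $C$.

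## 2. RELATED WORKS

The only earlier proof of the theorem that we know of is the one sketched in [5]. It follows the primal-dual witness method of Wainwright [12]. An oracle estimator is defined on the true support, and its error is bounded using self-concordant like functions [1] and an inequality for the Lambert $W$ function. Its optimality condition is then expanded to verify strict dual feasibility. A further lemma identifies it with the actual estimator, and Bernstein's inequality controls the noise.

The general theorems in [4, 6] give $\ell_2$-error bounds under smoothness conditions on the loss. They too need the restricted problem, the dual certificate, and the identification step. The selection theorem in [3] assumes irrepresentability uniformly over a neighborhood of the true parameter.

The argument closest to ours is that of van de Geer and Bühlmann [10, Lemmas 6.1 and 6.2] for the noiseless Lasso. They split the error into its projection onto the true support and an "anti-projection", and pair the latter with the Karush–Kuhn–Tucker (KKT) conditions. We use the same splitting. For a non-quadratic loss, however, the KKT conditions contain a Taylor residual at the estimator, which is not yet known to be sparse or close to the truth. The extension to quasi-likelihoods in [11] works with a separate $\ell_1$-error theorem and a bound on all entries of the design matrix.

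We instead take the tangent plane of the loss *at the projected point*. That point is sparse by construction, so the residual is needed only on the true support, and there is no auxiliary problem to solve. We have not found this step in the literature.

The other ingredients are known. Objective values are compared to prove sparsity by Fan and Li [2, Lemma 1], who use the coordinate projection, and by Tropp [8, Lemma 6], who perturbs the restricted minimizer for the quadratic loss. Localizing a minimizer by convex rescaling is standard (see, e.g., [7, 9]), as is the Chernoff bound in Lemma 5.2. No result of these papers is invoked in our proofs.

## 3. PROBLEM FORMULATION

The setting is that of [5]. Fix a matrix $A=(a_{ij})\in\mathbb R^{n\times p}$ with rows $a_1,\dots,a_n$, and a parameter $\theta^\natural\in\mathbb R^p$ whose support $\mathcal S$ has size $s\ge1$. The observations $y_1,\dots,y_n$ are independent Poisson random variables with means $\lambda_i:=\exp(-\langle a_i,\theta^\natural\rangle)$. Given $\rho>0$, an $\ell_1$-regularized ML estimator is any

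$$\hat\theta\in\arg\min_{\theta\in\mathbb R^p}\{f(\theta)+\rho\|\theta\|_1\},\qquad f(\theta):=\frac1n\sum_{i=1}^n\left[y_i\langle a_i,\theta\rangle+e^{-\langle a_i,\theta\rangle}\right].$$

The function $f$ is convex, and it is bounded below because $y_i\ge0$. Hence a minimizer exists. We write

$$H:=\nabla^2f(\theta^\natural)=\frac1n\sum_{i=1}^n\lambda_ia_ia_i^T,\qquad M:=\|A_{\mathcal S}\|_\infty,$$

and set $\lambda_{\max}:=\max_i\lambda_i$ and $\bar\lambda:=\max\{1,\lambda_{\max}\}$.

## 4. MAIN RESULT

We recall the three assumptions of [5] before stating the theorem. The first makes $H_{\mathcal S,\mathcal S}$ positive definite.

**Assumption 1.** There is $\mu>0$ such that $\langle u,Hu\rangle\ge\mu\|u\|_1\|u\|_\infty$ for all $u\in\mathbb R^{\mathcal S}$.

The second is the irrepresentability condition [12, 13].

**Assumption 2.** There is $\alpha\in(0,1)$ such that $\|H_{\mathcal S^c,\mathcal S}H_{\mathcal S,\mathcal S}^{-1}\|_\infty<1-\alpha$.

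The third normalizes the design.

**Assumption 3.** The columns of $A$ have $\ell_2$-norm at most $\sqrt n$.

**Theorem 4.1** (Li and Cevher [5]). *Let Assumptions 1–3 hold, and let*

$$0<\rho\le\min\left\{\frac{\alpha\mu^2}{2(4+\alpha)^2\lambda_{\max}sM},\ \frac{2\mu}{(4+\alpha)M}\right\}.\tag{1}$$

*With probability at least $1-2p\exp\left[-\frac{\alpha\sqrt n\rho}{16\bar\lambda}\right]$, every minimizer $\hat\theta$ satisfies*

$$\hat\theta_{\mathcal S^c}=0\qquad\text{and}\qquad\|\hat\theta-\theta^\natural\|_\infty\le\varepsilon:=\frac{4+\alpha}{2\mu}\,\rho.$$

*On the same event, $\operatorname{sign}\hat\theta=\operatorname{sign}\theta^\natural$ provided that $\min_{j\in\mathcal S}|\theta^\natural_j|>\varepsilon$.*

## 5. PROOF OF THE MAIN RESULT

Set $\eta:=\alpha\rho/4$, so that $\mu\varepsilon/2=\rho+\eta$. Define

$$\mathcal B:=\{u\in\mathbb R^{\mathcal S}:\|u\|_\infty\le\varepsilon\},\qquad\xi(u):=\nabla f(\theta^\natural+u)-Hu.$$

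The goal is to show that $\hat\theta-\theta^\natural\in\mathcal B$. The first lemma, which is deterministic, reduces this to a bound on $\xi$ over $\mathcal B$ itself.

**Lemma 5.1.** *Let Assumptions 1 and 2 hold. If $\|\xi(u)\|_\infty<\eta$ for all $u\in\mathcal B$, then every minimizer of*

$$F(x):=f(\theta^\natural+x)+\rho\|\theta^\natural+x\|_1$$

*over $\mathbb R^p$ lies in $\mathcal B$.*

*Proof.* Let $\mathcal V:=\{v\in\mathbb R^p:(Hv)_{\mathcal S}=0\}$. A vector $v$ lies in $\mathcal V$ exactly when $v_{\mathcal S}=-H_{\mathcal S,\mathcal S}^{-1}H_{\mathcal S,\mathcal S^c}v_{\mathcal S^c}$. Hence $\mathbb R^p=\mathbb R^{\mathcal S}\oplus\mathcal V$, and Assumption 2, transposed, gives $\|v_{\mathcal S}\|_1\le(1-\alpha)\|v_{\mathcal S^c}\|_1$ on $\mathcal V$.

*Projecting along $\mathcal V$ lowers $F$.* Let $u\in\mathcal B$ and $v\in\mathcal V$. Since $f$ is convex and $\langle Hu,v\rangle=0$,

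$$\begin{aligned}F(u+v)-F(u)&\ge\langle\xi(u),v\rangle+\rho\|v_{\mathcal S^c}\|_1-\rho\|v_{\mathcal S}\|_1\\&\ge(-2\eta+\alpha\rho)\|v_{\mathcal S^c}\|_1=2\eta\|v_{\mathcal S^c}\|_1.\end{aligned}\tag{2}$$

*On the boundary of $\mathcal B$, $F$ exceeds $F(0)$.* Let $u\in\mathbb R^{\mathcal S}$ with $\|u\|_\infty=\varepsilon$. By the triangle inequality and Assumption 1,

$$\begin{aligned}F(u)-F(0)&\ge\int_0^1\langle tHu+\xi(tu),u\rangle\,dt-\rho\|u\|_1\\&>\left(\frac{\mu\varepsilon}{2}-\eta-\rho\right)\|u\|_1=0.\end{aligned}\tag{3}$$

Now write a minimizer of $F$ as $u+v$, with $u\in\mathbb R^{\mathcal S}$ and $v\in\mathcal V$. If $u\notin\mathcal B$, put $t:=\varepsilon/\|u\|_\infty<1$. Convexity of $F$, (2), and (3) give, in turn,

$$F(0)\ge F(tu+tv)\ge F(tu)>F(0),$$

which is absurd. So $u\in\mathcal B$. Then (2) and minimality force $v_{\mathcal S^c}=0$, and therefore $v=0$. □

The second lemma verifies the hypothesis of the first in the Poisson model.

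**Lemma 5.2.** *Let Assumption 3 and (1) hold, and put $\tau:=\sqrt n\,\eta/(4\bar\lambda)$. With probability at least $1-2pe^{-\tau}$, we have $\|\xi(u)\|_\infty<\eta$ for all $u\in\mathcal B$.*

*Proof.* Substituting the values of $\varepsilon$ and $\eta$ shows that the two bounds in (1) are equivalent to

$$\lambda_{\max}sM\varepsilon^2\le\eta/2\qquad\text{and}\qquad M\varepsilon\le1.\tag{4}$$

Let $\psi(t):=e^t-1-t$. Its power series gives

$$|\psi(t)|\le(e-2)t^2\le\tfrac34t^2\qquad\text{for }|t|\le1.\tag{5}$$

With $z:=Au$, we have $\nabla f(\theta^\natural+u)=\frac1n\sum_i(y_i-\lambda_ie^{-z_i})a_i$ and $Hu=\frac1n\sum_i\lambda_iz_ia_i$. Thus $\xi(u)=w-r(u)$, where

$$w:=\frac1n\sum_{i=1}^n(y_i-\lambda_i)a_i,\qquad r(u):=\frac1n\sum_{i=1}^n\lambda_i\psi(-z_i)a_i.$$

*The residual.* For $u\in\mathcal B$, we have $\|z\|_\infty\le M\varepsilon\le1$, and Assumption 3 gives $\|z\|_2\le\sqrt n\|u\|_1\le\sqrt n\,s\varepsilon$. By (5), the Cauchy–Schwarz inequality, and (4), for every $j$,

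$$|r_j(u)|\le\frac34M\varepsilon\cdot\frac1n\sum_{i=1}^n\lambda_i|a_{ij}z_i|\le\frac34M\varepsilon\cdot\lambda_{\max}s\varepsilon\le\frac38\eta.\tag{6}$$

*The noise.* We may assume $\tau\ge1/2$, since otherwise $2pe^{-\tau}>1$ and there is nothing to prove. The Poisson moment generating function is $\mathbb E\,e^{t(y_i-\lambda_i)}=e^{\lambda_i\psi(t)}$. As $\sum_ia_{ij}^2/n\le1$, independence and (5) give

$$\mathbb E\,e^{\pm\sqrt n\,w_j}=\exp\left[\sum_{i=1}^n\lambda_i\psi\left(\pm\frac{a_{ij}}{\sqrt n}\right)\right]\le e^{3\bar\lambda/4}.$$

By Markov's inequality and the union bound,

$$\mathbb P\left\{\|w\|_\infty\ge\tfrac58\eta\right\}\le2p\exp\left[\bar\lambda\left(\tfrac34-\tfrac52\tau\right)\right]\le2pe^{-\tau},$$

where the last step uses $\tau\ge1/2$ and $\bar\lambda\ge1$. Outside this event, (6) yields $\|\xi(u)\|_\infty<\eta$ for all $u\in\mathcal B$. □

*Proof of Theorem 4.1.* Note that $\tau=\alpha\sqrt n\rho/(16\bar\lambda)$. By the two lemmas, with the stated probability every minimizer satisfies $\hat\theta-\theta^\natural\in\mathcal B$. This gives both the support claim and the error bound. An entry of magnitude greater than $\varepsilon$ keeps its sign when moved by at most $\varepsilon$, which gives the last claim. □

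*Remark.* On the same event the minimizer is unique. Indeed, Assumption 1 implies that $A_{\mathcal S}$ has full column rank, so $f$ is strictly convex on $\mathbb R^{\mathcal S}$.

## 6. TECHNICAL SUPPLEMENT

The following refinement is not needed for Theorem 4.1.

**Theorem 6.1.** *Theorem 4.1 remains true when the factor $\lambda_{\max}s$ in (1) is replaced by $\sqrt{\lambda_{\max}\mu s}$.*

*Remark.* Assumptions 1 and 3 give $\mu\le H_{jj}\le\lambda_{\max}$ for $j\in\mathcal S$. The first bound in (1) is therefore enlarged by a factor of at least $\sqrt s$.

*Proof.* On $\mathbb R^{\mathcal S}$, define the norm

$$N(u):=\max\left\{\|u\|_\infty,\ \sqrt{\frac{\langle u,Hu\rangle}{\mu s}}\right\},$$

and let $\mathcal B':=\{u\in\mathbb R^{\mathcal S}:N(u)\le\varepsilon\}\subseteq\mathcal B$. Assumption 1 and $\|u\|_1\le s\|u\|_\infty$ imply $\mu\|u\|_1^2\le s\langle u,Hu\rangle$. Together with Assumption 1 itself, this gives

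$$\langle u,Hu\rangle\ge\mu\|u\|_1N(u)\qquad\text{for all }u\in\mathbb R^{\mathcal S}.$$

Hence the proof of Lemma 5.1 holds word for word with $N(u)$ and $\mathcal B'$ in place of $\|u\|_\infty$ and $\mathcal B$.

For $u\in\mathcal B'$ and every $j$, the Cauchy–Schwarz inequality gives

$$\frac1n\sum_{i=1}^n\lambda_i|a_{ij}z_i|\le\sqrt{H_{jj}\langle u,Hu\rangle}\le\sqrt{\lambda_{\max}\mu s}\;\varepsilon.$$

So Lemma 5.2 holds for $\mathcal B'$, with $\sqrt{\lambda_{\max}\mu s}$ in place of $\lambda_{\max}s$ in (1), (4), and (6). The two lemmas again yield $\hat\theta-\theta^\natural\in\mathcal B'\subseteq\mathcal B$. □
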